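# ON THE COST OF THE NEWTON–EULER ITERATION IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one complex polynomial, Shub and Smale showed that Euler's iteration of order $k$ reaches $|f|<\varepsilon$ from most starting points in $O(|\log\varepsilon|^{1+1/k})$ steps. They asked for an extension to several variables. We show that in two variables the worst-case cost is a power of $1/\varepsilon$. For each degree $d\ge4$ and small $\varepsilon$ we give a monic map of $\mathbb C^2$ with bounded coefficients on which the iteration, with any step $h\le1/(25d)$, needs $c\,\varepsilon^{-\gamma/k}|\log\varepsilon|$ steps from every point of a fixed open set. Here $\gamma=(d-3)/(d+9)$. In fixed dimension and degree, $O(\varepsilon^{-1/k}|\log\varepsilon|)$ steps suffice from most points, so the exponent $1/k$ is sharp as $d\to\infty$. We also give lower bounds for small adaptive steps that do not increase the residual and, in high dimension, for random restarts.

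**Key words.** Newton, Euler, polynomial system, path lifting, lower bound

**1.** This paper asks how much of the cost theory of Shub and Smale (1985), (1986) survives when one polynomial is replaced by a system. We refer to the second paper as [S-SII]. Its Problem 2 asks for an extension of the analysis to polynomial maps of $\mathbb C^n$.

Give $\mathbb C^n$ the maximum norm. Let $P_{n,d}(1)$ be the set of maps $f=(f_1,\dots,f_n)$ of the form
$$f_l(z)=z_l^d+\text{terms of total degree less than }d,$$
with all coefficients of modulus at most 1. These maps are proper and have zeros. Where $Df(z)$ is invertible, let $f_z^{-1}$ be the local inverse sending $f(z)$ to $z$. The Newton–Euler iteration of order $k$ and step $h$ is
$$E_{k,h,f}(z)=T_k\,f_z^{-1}\big((1-s)f(z)\big),$$
where $T_k$ means the Taylor polynomial of degree $k$ at $s=0$, evaluated at $s=h$. For $k=1$ it is the damped Newton method $z-hDf(z)^{-1}f(z)$. The construction is unaffected by scaling the source or the target.

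For $n=1$, Theorem C of [S-SII] gives $|f|<\varepsilon$ after
$$K\big(\Theta^{-1}\log|f(z_0)/\varepsilon|\big)^{1+1/k}$$
steps of a suitable size. Here $\Theta$ is the angle of a wedge, about the segment from $f(z_0)$ to 0, on which $f_{z_0}^{-1}$ is defined. Theorem A there takes $h$ about $1/512$ and $k$ about $\max(\log|\log\varepsilon|,\log d)$. With random restarts it obtains an average of $O(d+|\log\varepsilon|)$ steps for every $f\in P_{1,d}(1)$. No condition number enters either bound.

Our example is the following. For $d\ge4$ and small $\varepsilon>0$ put
$$\gamma=\frac{d-3}{d+9},\qquad \sigma=\varepsilon^{\gamma},\qquad \delta=\varepsilon^{4/(d+9)},$$
so that $\delta^3\sigma=\varepsilon$ and $\delta^{d-3}=\sigma^4$. Define $f_\varepsilon\in P_{2,d}(1)$ by
$$f_\varepsilon(x,y)=\big(x^d+x^2y-\delta^2(1-i\sigma)x,\ \ y^d+xy^2-\delta^2(1+i\sigma)y\big).$$

Let $H_d=1/(25d)$. A *run of order $k$* is a sequence $z_{j+1}=E_{k_j,h_j,f}(z_j)$ with $1\le k_j\le k$ and $0<h_j\le H_d$. Its *cost* is the first $N$ with $\|f(z_N)\|<\varepsilon$, and is infinite if there is none. The run is *constant* if $k_j=k$ and $h_j=h$ for all $j$. It is *monotone* if $\|f(z_{j+1})\|\le\|f(z_j)\|$ for all $j<N$. The orders and steps of a monotone run may be chosen by any rule, for instance by a line search over $(0,H_d]$.

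THEOREM A. *For each $d\ge4$ there are $c,\varepsilon_0\in(0,1)$ with the following property. Let $\varepsilon<\varepsilon_0$, $k\ge1$ and $R\ge1$. Consider a run of order $k$ for $f_\varepsilon$ starting at any point of*
$$B_R=\{z:\ \|z-(R,R)\|\le cR\}.$$

(a) *If the run is constant, its cost is at least $c\,\varepsilon^{-\gamma/k}|\log\varepsilon|$. If also $h\ge\varepsilon^{\gamma/k}/c$, its cost is at least $\varepsilon^{-2\gamma}$.*

(b) *If the run is monotone, its cost is at least $c\,\varepsilon^{-\gamma/k}$.*

One map serves for all $k$ and all $h\le H_d$, and the set $B_R$ does not depend on $k$, $h$ or $\varepsilon$.

In the next two theorems, probability refers to a starting point chosen uniformly in the polydisc $\|z\|\le3$.

THEOREM B. *Given $n\ge1$, $d\ge2$ and $\mu>0$, there are $c,C>0$ with the following property. Let $f\in P_{n,d}(1)$, $\varepsilon\le\frac12$, $k\ge1$ and $0<h\le c\,\varepsilon^{1/k}$. Then with probability at least $1-\mu$ the iteration $E_{k,h,f}$ reaches $\|f\|<\varepsilon$ within $C|\log\varepsilon|/h$ steps.*

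Fix $n,d,\mu$. Let $N_k(\varepsilon)$ be the least $N$ for which some $h\in(0,1]$ has this property: for every $f\in P_{n,d}(1)$, the iteration $E_{k,h,f}$ reaches $\|f\|<\varepsilon$ within $N$ steps with probability at least $1-\mu$. Large steps are allowed in this definition.

THEOREM C. *Let $k\ge1$, $d\ge2k+4$ and $n\ge2$. If $\mu>0$ is small enough in terms of $k$ and $d$, then for all small $\varepsilon$,*
$$c\,\varepsilon^{-\gamma/k}|\log\varepsilon|\le N_k(\varepsilon)\le C\,\varepsilon^{-1/k}|\log\varepsilon|,$$
*with $c,C>0$ independent of $\varepsilon$.*

Since $\gamma\to1$ as $d\to\infty$, the best exponent valid for all degrees and all $\mu$ is exactly $1/k$. For damped Newton it is 1.

Finally, consider the algorithm with restarts. A cycle draws $z_0$ uniformly from the polydisc $\|z\|\le R$, or from the torus $|z_l|=R$, where $R\ge2$. It then applies $E_{k,h,f}$ up to a prescribed number of times, testing each new iterate. Independent cycles are repeated until $\|f\|<\varepsilon$.

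THEOREM D. *There are universal $c,\varepsilon_0>0$ such that for $n\ge2$ and $\varepsilon<\varepsilon_0$ some $f\in P_{n,4}(1)$ has the following property. For all $k\ge1$, $h\le1/100$, $R\ge2$ and every cycle length, the average total number of iterations is at least*
$$c\min\big(e^{cn},\ \varepsilon^{-1/(13k)}\big).$$

*Remark 1.* Take $n=\lceil|\log\varepsilon|\rceil$ in Theorem D. A cost polynomial in $n$ and $|\log\varepsilon|$ then forces $k$ to be at least of order $|\log\varepsilon|/\log|\log\varepsilon|$. The order and step used in [S-SII] give superpolynomial cost.

*Remark 2.* These are lower bounds for the iteration, not for the problem. In fixed dimension other methods depend much more mildly on $\varepsilon$; see Renegar (1989).

We turn to earlier work. The one variable estimates for path lifting were refined by Kim, Martens and Sutherland (2018). In several variables, Hirsch and Smale (1979) proved global convergence theorems for methods of Newton type. Cost bounds for continuation methods are due to Renegar (1987), Beltrán and Pardo (2009), Bürgisser and Cucker (2011) and Lairez (2017), among others. Those bounds either treat $f$ as random or involve its condition number.

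On the negative side, attracting cycles occur already in one variable; see Smale (1985) and McMullen (1987). By the Shub–Smale estimates, however, the proportion of points they keep from reaching $|f|<\varepsilon$ is small once $h$ is a small multiple of $|\log\varepsilon|^{-1/k}$. Powell (1970) showed that Newton's method with line search can fail for a real system. Griewank and Osborne (1983) studied its failure near singular zeros. Esparza, Kiefer and Luttenberger (2010) gave systems on which, from one starting point, it needs exponentially many steps in $n$ per bit of the solution. We know of no earlier lower bound for complex systems that holds on a fixed open set, uniformly as $h\to0$ and $k\to\infty$.

The example combines two familiar ideas: the curved valley of Rosenbrock (1960), and the spurious invariant circles of difference schemes described by Brezzi, Ushiki and Fujii (1984). Put $Z=(X,Y)=z/\delta$ and $u=XY-1$. Then
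$$F(Z):=\delta^{-3}f_\varepsilon(\delta Z)=\big((u+i\sigma)X+\sigma^4X^d,\ \ (u-i\sigma)Y+\sigma^4Y^d\big),$$
and the goal becomes $\|F\|<\sigma$. On the real plane $Y=\bar X$, the map $F$ is small near the unit circle. A step taken there has tangential length about $h\sigma/u$, and truncation makes it land slightly too far out. Roughly,
$$u'=(1-h)u+kh^{k+1}\sigma^2/u^2 .$$
This recursion has an attracting fixed point with $u^3=kh^k\sigma^2$. When $h^k$ is much larger than $\sigma$, the orbit therefore goes round the circle instead of approaching a zero.

In §2 we show that nearby complex orbits do the same. In §3 we bring a fixed open set into this region and prove Theorem A. The other theorems are proved in §4.

**2.** Here we study $F$ near the curve $u=0$. Constants in $O(\cdot)$ depend only on $d$. The number $\eta>0$ is taken small in terms of $d$, and then $\sigma$ is taken small in terms of $d$ and $\eta$. Always $h\le1/100$.

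Write
$$u=re^{i\varphi},\qquad \beta=\sigma/u,\qquad b=|\beta| .$$
For a step of order $k$ and size $h$, let $I$ be the set of pairs $(l,m)$ with $1\le l,m\le k<l+m$. Put
$$S=\sum_I h^{l+m},\qquad S_2=\sum_I(2h)^{l+m},\qquad p=\frac{S\sigma^2}{hr^3}.$$
Exactly $k$ pairs in $I$ have $l+m=k+1$, and at most $k$ have any other given sum. Also $S_2\le(2h/(1-2h))^2$. Hence
$$kh^{k+1}\le S\le S_2\le\min(h,\,3\cdot2^kS),\qquad h^k\sigma^2\le pr^3\le\sigma^2. \tag{1}$$
A prime denotes the value after one step.

LEMMA 1. *Suppose $\frac12\le|X|,|Y|\le2$, $r\le2\eta$ and $2^kb\le\eta$. Then $Z'=E_{k,h,F}(Z)$ is defined, and:*

(a) $u'/u=1+h(-1+pe^{-3i\varphi}+\xi)$, *where*
$$\xi=O(\eta(1+p)),\qquad \operatorname{Im}\xi=O\big(|\varphi|(r+b+\eta p)+\eta^2\sigma^2\big);$$

(b) $X'/X$ *and* $Y'/Y$ *are* $1+O(h\eta)$;

(c) $\log|X'/Y'|=\log|X/Y|+O(hb|\varphi|+h\eta^2\sigma^2)$.

*Proof.* The step is defined because $\det DF=2u+3u^2+\sigma^2+O(\sigma^4)\ne0$.

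Write $F_Z^{-1}((1-s)F(Z))=(XA,YB)$, and let $vu$ be the value of $u$ at this point. Put $\omega_1=\sigma^4X^{d-1}/u$ and $\omega_2=\sigma^4Y^{d-1}/u$. The functions $A,B,v$ of $s$ satisfy
$$\begin{aligned}(v+i\beta)A+\omega_1A^d&=(1-s)(1+i\beta+\omega_1),\\ (v-i\beta)B+\omega_2B^d&=(1-s)(1-i\beta+\omega_2),\\ (1+u)AB&=1+vu.\end{aligned}\tag{2}$$
Regard $u,\beta,\omega_1,\omega_2$ as independent parameters. When they vanish, $(A,B,v)=(1,1,1-s)$ is a solution, with Jacobian determinant $-2(1-s)$. By the implicit function theorem, there is a unique nearby solution for $|s|\le\frac12$ and parameters in a fixed polydisc about 0. It is holomorphic and bounded, and it equals $(1,1,1)$ at $s=0$.

We use Cauchy's estimate in the following form. If a function on $|s|\le\frac12$ vanishes at 0 and is bounded by $M$, then its $l$th coefficient is at most $2^lM$ and its $T_k$ is at most $3hM$ in modulus. This gives (b).

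First let $\omega_1=\omega_2=0$. Changing the sign of $\beta$ exchanges $A$ and $B$, so $v$ is even in $\beta$. Thus $v=1-s+O(r+b^2)$, and the first two equations give
$$A=1-\frac{i\beta s}{1-s}+O(r+b^2),\qquad B=1+\frac{i\beta s}{1-s}+O(r+b^2).$$
For $l,m\ge1$ the Taylor coefficients therefore satisfy
$$A_lB_m=\beta^2+O\big(2^{l+m}(r(r+b)+b^3)\big).$$
By the third equation of (2),
$$u'=(1+u)\,T_kA\,T_kB-1=u\,T_kv+(1+u)\sum_IA_lB_mh^{l+m}.$$
Divide by $u$. By (1), $S_2\le h$ and $S_2b^3/r\le3\cdot2^kbhp$. We obtain the formula in (a) with
$$\xi=O(r+b+2^kbp). \tag{3}$$
Also $\ell=\log(T_kA/T_kB)$ is $O(hb)$, since it is $O(h)$ throughout the parameter polydisc and vanishes when $\beta=0$.

With $\beta=\sigma/u$, both $\xi$ and $\ell$ are holomorphic functions of $u$ on the annulus $r/2\le|u|\le2r$. The same bounds hold there, up to constant factors. By Cauchy's estimate they also hold for the derivatives in $\varphi$ on $|u|=r$. For real $u$ and $s$, uniqueness in (2) gives $B=\bar A$. So at $\varphi=0$ the number $\xi$ is real and $\ell$ is imaginary. Hence
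$$\operatorname{Im}\xi=O\big(|\varphi|(r+b+2^kbp)\big),\qquad \operatorname{Re}\ell=O(hb|\varphi|).$$

Now restore $\omega_1$ and $\omega_2$, which are $O(\sigma^2b^2r)$. This changes $T_kA$ and $T_kB$ by $O(h\sigma^2b^2r)$. It therefore changes $u'/u$ and $\ell$ by $O(h\eta^2\sigma^2)$. Since $2^kb\le\eta$, parts (a) and (c) follow. Q.E.D.

The next lemma keeps $u$ near the real axis, for any choice of steps with $p\le3$.

LEMMA 2. *There is a constant $K=K(d)$ such that the following holds with $L=|\varphi|e^{K(r-b)}$. Assume the hypotheses of Lemma 1 and $|\varphi|\le6\eta$.*

(a) *If $p>3$, then $\|F(Z')\|>\|F(Z)\|$.*

(b) *If $p\le3$, then*
$$\big|\log(r'/r)-h(p-1)\big|\le h/4,\qquad L'\le(1-hb)L+h\eta\sigma^2 .$$

*Proof.* By Lemma 1, $u'/u=1+hw$ with $w=p-1+O(\eta(1+p))$.

(a) Write $F_1=XQ$, where $Q=u+i\sigma+\sigma^4X^{d-1}=u(1+O(\eta))$. Then $Q'-Q=u'-u+O(h\eta\sigma^4)$, so
$$Q'/Q=1+h\big(p-1+O(\eta p)\big).$$
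This has real part at least $1+h$. With Lemma 1(b) we get $|F_1(Z')|>|F_1(Z)|$. The same argument applies to $F_2$.

(b) Here $|w|\le3$, so $|\log(1+hw)-hw|\le0.09h$. This gives the first inequality.

Next, $\varphi'-\varphi=\arg(1+hw)=\vartheta h\operatorname{Im}w$ for some $\vartheta\in[0.9,1.1]$, and $\operatorname{Im}w=-p\sin3\varphi+\operatorname{Im}\xi$. For small $\eta$ it follows that
$$|\varphi'|\le|\varphi|\big(1-2hp+C_1h(r+b)\big)+C_1h\eta^2\sigma^2,$$
with $C_1$ depending only on $d$.

The derivative of $r-b=r-\sigma/r$ with respect to $\log r$ is $r+b$, which changes by less than ten percent during the step. Since $\log(r'/r)\le h(p-\frac34)$,
$$(r'-b')-(r-b)\le h(r+b)(2p-\tfrac12).$$
Take $K=2C_1+4$, and let $\eta$ be so small that $3K\eta\le\frac12$. Then $K(r+b)\le\frac12$, and so
$$-2p+C_1(r+b)+K(r+b)(2p-\tfrac12)\le-2(r+b).$$
Therefore $L'\le Le^{-2h(r+b)}+2C_1h\eta^2\sigma^2$, which gives the second inequality. Q.E.D.

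Call $Z$ an *entry point* if
$$\eta/4\le r\le2\eta,\qquad |\varphi|\le\eta,\qquad \big|\log|X/Y|\big|\le\eta .$$

PROPOSITION 1. *Consider a run of order $k$ for $F$ from an entry point $Z_0$. Let $N$ be the first index with $\|F(Z_N)\|<\sigma$.*

(a) *If the run is constant and $h\ge24\eta^{-3}\sigma^{1/k}$, then $N>\sigma^{-2}$.*

(b) *If the run is monotone, then $N\ge c\,\sigma^{-1/k}$, where $c=c(\eta)>0$.*

*Proof.* Put $r_*=2^k\sigma/\eta$. We claim that if $j\le\sigma^{-2}$, and if $r_l\ge r_*$ and $p_l\le3$ for all $l<j$, then
$$\tfrac12\le|X_j|,|Y_j|\le2,\qquad r_j\le2\eta,\qquad|\varphi_j|\le6\eta. \tag{4}$$

By induction, Lemmas 1 and 2 apply to all steps before $j$. A step can increase $r$ only if $p\ge\frac34$, and then $r'\le2\sigma^{2/3}$ by (1). So $r_j\le2\eta$. Also $b_l\le\eta$ for $l\le j$, so $\frac12|\varphi_l|\le L_l\le2|\varphi_l|$. Summing Lemma 2(b) gives
$$L_j+\sum_{l<j}h_lb_lL_l\le L_0+\eta\le3\eta .$$
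Thus $|\varphi_j|\le6\eta$ and $\sum_{l<j} h_lb_l|\varphi_l|\le6\eta$. Lemma 1(c) now gives $\log|X_j/Y_j|=O(\eta)$. Since $X_jY_j=1+O(\eta)$, the claim follows.

Note that (4) and $r_j\ge r_*$ together imply $\|F(Z_j)\|\ge\frac12(r_*-2\sigma)\ge\sigma$.

(a) By (1) and the assumption on $h$, we have $pr^3\ge h^k\sigma^2\ge3r_*^3$. So $p\le3$ implies $r\ge r_*$, and it suffices to show that $p\le3$ persists.

The product $pr^3$ is constant along the run, and $p_0<1$ by (1). We use Lemma 2(b). If $p\le2$, then $p'\le2e^{4h}<3$. If $2\le p\le3$, then $r'>r$, so $p'<p$. This proves (a).

(b) Clearly $N\ge1$. If $2r_*>\eta/4$, then $\sigma^{-1/k}<16/\eta^2$ and there is nothing to prove. The same is true if $N>\sigma^{-2}$.

In the remaining case $r_0\ge2r_*$ and $N\le\sigma^{-2}$. By Lemma 2(a) and the claim, every step has $p\le3$ as long as $r$ has stayed at least $r_*$. So $r$ falls below $r_*$ at some first index $j\le N$.

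Let $l_0$ be the last index before $j$ with $r_{l_0}\ge2r_*$. For $l_0\le l<j$ we have $r_l\le3r_*$. By (1),
$$h_l^k\le h_l^{k_l}\le3r_l^3/\sigma^2\le81\cdot8^k\eta^{-3}\sigma ,$$
so $h_l\le648\,\eta^{-3}\sigma^{1/k}$. Each of these steps lowers $\log r$ by at most $\frac54h_l$, and together they lower it by more than $\log2$. This proves (b). Q.E.D.

**3.** We now fix $\eta$ as in §2 and follow a run from $B_R$ to an entry point. The passage covers an unbounded range of scales. The errors remain summable because $f_\varepsilon$ is nearly homogeneous except at the scales 1 and $\delta$. Constants in this section depend on $d$ and $\eta$.

Let $\mathbf 1=(1,1)$. For $\rho>0$ we have $f_\varepsilon(\rho W)=(\rho^d+\rho^3)\,G_{a,t,\tau}(W)$, where
$$G_{a,t,\tau}(W)=a\,(W_1^d,W_2^d)+(1-a)\big[(W_1W_2-t)W+i\tau(W_1,-W_2)\big]$$
and
$$a=\frac{\rho^{d-3}}{1+\rho^{d-3}},\qquad t=\frac{\delta^2}{\rho^2},\qquad\tau=\sigma t. \tag{5}$$

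LEMMA 3. *Let $0\le a\le1$, $0\le t\le1/(1+\eta)$, $k\ge1$ and $h\le H_d$. There is a real number $\lambda=\lambda(a,t,k,h)$ with*
$$ch\le1-\lambda\le h\min(1,\ a+1-t)$$
*such that, for $(W,\tau)$ in a fixed neighborhood of $(\mathbf 1,0)$ and $G=G_{a,t,\tau}$,*
$$\|E_{k,h,G}(W)-\lambda W\|\le Ch\big(\min(1-a,\,a+t)\,\|W-\mathbf 1\|+|\tau|\big).$$

*Proof.* For $\tau=0$ the diagonal is invariant: $G(\zeta\mathbf 1)=q(\zeta)\mathbf 1$, where
$$q(\zeta)=a\zeta^d+(1-a)(\zeta^3-t\zeta).$$
We have $\eta/2\le q(1)\le\min(1,a+1-t)$ and $ad+2(1-a)\le q'(1)\le d$. Put $\kappa=q(1)/q'(1)\le\frac12$ and $s_0=1/(5d)$.

On the disc $|\zeta-1|\le s_0$ we have $|\zeta^{d-1}-1|\le0.23$ and $|\zeta^2-1|\le0.11$. Hence $|q'(\zeta)-q'(1)|\le q'(1)/4$ there. So for $|s|\le s_0$ the equation $q(\zeta)=(1-s)q(1)$ has a unique solution $\zeta(s)$ in this disc, and $|\zeta(s)-1|\le\frac43\kappa|s|$.

Let $\lambda=T_k\zeta$. Since $\zeta'(0)=-\kappa$ and $h\le s_0/5$, Cauchy's estimate gives $|1-\lambda-\kappa h|\le\kappa h/3$. This proves the bounds on $\lambda$.

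The eigenvalues of $DG$ at $\zeta(s)\mathbf 1$ are
$$q'(\zeta)\qquad\text{and}\qquad (1-s)q(1)/\zeta+a(d-1)\zeta^{d-1}.$$
Both have positive real part. We may therefore apply the implicit function theorem uniformly over the compact set of $(s,a,t)$. It shows that $G_W^{-1}((1-s)G(W))$ is holomorphic and bounded for $|s|\le s_0$, for $(W,\tau)$ near $(\mathbf 1,0)$, and for $(a,t)$ in a complex neighborhood of the given rectangle.

Consequently
$$\Psi(W,a,t,\tau)=\big(E_{k,h,G}(W)-\lambda W\big)/h$$
is holomorphic and bounded uniformly in $k$ and $h$. So are its first two derivatives, on a smaller neighborhood.

For $\tau=0$, the function $\Psi$ vanishes when $W=\mathbf 1$. It also vanishes for all $W$ when $a=1$ or $(a,t)=(0,0)$, because $G$ is then homogeneous and its lift is $\zeta(s)W$. Thus $D_W\Psi=O(\min(1-a,a+t))$ at $\tau=0$. Integrating from $\mathbf 1$ to $W$, and then in $\tau$, gives the estimate. Q.E.D.

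PROPOSITION 2. *If $c$ and $\varepsilon$ are small enough, every run for $f_\varepsilon$ from $B_R$, $R\ge1$, has an index $J\le\infty$ such that $\|f_\varepsilon(z_j)\|\ge\varepsilon$ for all $j<J$. If $J$ is finite, then $z_J/\delta$ is an entry point and*
$$\sum_{j<J}h_j\ge c|\log\varepsilon| .$$

*Proof.* Put $\rho_0=R$ and $\rho_{j+1}=\lambda_j\rho_j$. Here $\lambda_j=\lambda(a_j,t_j,k_j,h_j)$, with $a_j,t_j$ obtained from $\rho_j$ by (5). Let $J$ be the first index with $\rho_J^2<(1+\eta)\delta^2$.

Each step before $J$ lowers $\log\rho$ by an amount between $ch_j$ and $2h_j$. This gives the lower bound on $\sum h_j$.

Next, both $t_j$ and $\min(1-a_j,a_j+t_j)$ are at most $m(\rho_j)$, where
$$m(\rho)=\min(\rho,1/\rho)+\delta^2/\rho^2 .$$
Comparison with an integral gives
$$\sum_{j<J}h_jm(\rho_j)\le C\int_{\delta/2}^\infty m(\rho)\,\frac{d\rho}{\rho}\le C .$$

Write $z_j=\rho_jW_j$. As long as $W_j$ is near $\mathbf 1$, Lemma 3 gives
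$$\|W_{j+1}-W_j\|\le Ch_jm(\rho_j)\big(\|W_j-\mathbf 1\|+\sigma\big).$$
By induction and Gronwall's inequality, for $j\le J$,
$$\|W_j-\mathbf 1\|\le C\big(\|W_0-\mathbf 1\|+\sigma\big). \tag{6}$$
We can make the right side as small as we like by shrinking the relative radius of $B_R$ and $\varepsilon$. Since $q(1)\ge\eta/2$, we get $\|f_\varepsilon(z_j)\|\ge\delta^3\eta/4\ge\varepsilon$ for $j<J$.

Suppose $J$ is finite, and write $\rho_{J-1}^2=(1+v)\delta^2$. Then $\eta\le v\le1$, $a_{J-1}\le2\delta$ and $1-t_{J-1}\le v$. By Lemma 3,
$$\rho_J^2/\delta^2\ge(1+v)\big(1-2h_{J-1}(2\delta+v)\big)\ge1+\eta/2 .$$
So $\rho_J^2/\delta^2-1$ lies in $[\eta/2,\eta]$. If the bound in (6) is at most $\eta^2/20$, then $z_J/\delta=(\rho_J/\delta)W_J$ is an entry point. Q.E.D.

*Proof of Theorem A.* We may assume $J$ is finite. Part (b) follows from Propositions 2 and 1(b), since $\sigma=\varepsilon^\gamma$.

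Consider a constant run. If $h<24\eta^{-3}\sigma^{1/k}$, its cost is at least
$$J\ge c|\log\varepsilon|/h\ge c'\sigma^{-1/k}|\log\varepsilon| .$$
Otherwise Proposition 1(a) shows that its cost exceeds $\sigma^{-2}$. For small $\varepsilon$ this is at least $\sigma^{-1/k}|\log\varepsilon|$. Q.E.D.

**4.** For the upper bound we replace the wedge of [S-SII] by a cone. Until Theorem B is proved, constants depend on $n,d,\mu$.

We need a standard fact, which follows from compactness of the unit sphere in a space of polynomials. Given a polydisc, a degree bound and $\nu>0$, there is $c>0$ such that every polynomial $Q$ of that degree satisfies
$$|Q|\ge c\sup|Q|\quad\text{outside a subset of relative volume }\nu. \tag{7}$$
Choose $M\ge1$ bounding $\|f\|$ on $\|z\|\le3$ for all $f\in P_{n,d}(1)$.

PROPOSITION 3. *There is $\alpha\in(0,1)$ such that for every $f\in P_{n,d}(1)$, with probability at least $1-\mu$, the cone*
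$$\Gamma=\{tw':\ t>0,\ \|w'-f(z_0)\|<\alpha\}$$
*contains no critical value of $f$.*

*Proof.* The polynomials of degree at most $D$ form a space of dimension $\binom{D+n}{n}$. Those of degree at most $dD$, taken modulo $\det Df$, form a space of dimension $O(D^{n-1})$. So for some $D=D(n,d)$ there is $\Delta\ne0$ of degree at most $D$ with $\Delta\circ f$ divisible by $\det Df$. This $\Delta$ vanishes at all critical values.

Let $\Delta_l$ be its homogeneous parts, and let $m_l$ be the supremum of $|\Delta_l|$ on $\|w\|\le M$. Fix a small $\nu>0$. Outside a subset of this polydisc of relative volume $2\nu$, two things hold:

(i) $|\Delta_l(w)|\ge c\,m_l$ for every $l$;

(ii) each nonzero root $t_*$ of $t\mapsto\Delta(tw)$ has $|\arg t_*|\ge\vartheta:=\pi\nu/D$.

The first follows from (7). The second holds because multiplying $w$ by a unit complex number rotates these roots, and there are at most $D$ of them.

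For $t>0$, (ii) gives $|t-t_*|\ge\sin(\vartheta/2)(t+|t_*|)$. Factoring $\Delta(tw)$, we obtain
$$|\Delta(tw)|\ge\sin(\vartheta/2)^D\sum_l|\Delta_l(w)|t^l\ge c'\sum_lm_lt^l .$$
For $\|w'-w\|<1$ we also have
$$|\Delta(tw')-\Delta(tw)|\le C\|w'-w\|\sum_lm_lt^l .$$
So $\Delta(tw')\ne0$ for $\|w'-w\|<\alpha$, if $\alpha$ is small.

It remains to pull back the exceptional set. The polynomial $\det Df$ contains the monomial $d^n(z_1\cdots z_n)^{d-1}$. By (7), $|\det Df|\ge c_1$ outside a set of probability $\mu/2$. The fibers of $f$ have at most $d^n$ points. By the change of variables formula, the remaining $z_0$ with $f(z_0)$ exceptional have probability $O(\nu/c_1^2)$. Choose $\nu$ to make this at most $\mu/2$. Q.E.D.

*Proof of Theorem B.* Let $z_0$ be as in Proposition 3 and put $w=f(z_0)$. The cone $\Gamma$ is convex and $f$ is proper. So $f$ maps the component $U$ of $f^{-1}(\Gamma)$ containing $z_0$ biholomorphically onto $\Gamma$. Let $g$ be the inverse.

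There are constants $R_1,K_1$ such that $\|f(z)\|\le M+1$ implies $\|z\|\le R_1$, and $f$ is $K_1$-Lipschitz on $\|z\|\le2R_1$. Put
$$s_0=\frac{\alpha}{4(M+1)},\qquad \epsilon_1=\frac{\alpha\varepsilon}{8M},\qquad t_j=(1-h)^j .$$
Take $c\le s_0/2$. Let $N$ be the first index with $t_NM\le\varepsilon/2$. Then $N\le C|\log\varepsilon|/h$ and $\epsilon_1\le\alpha t_N/2$.

We show by induction that $z_j\in U$ and $\|f(z_j)-t_jw\|\le\epsilon_1$ for $j\le N$. Suppose this holds for some $j<N$. For $|s|\le s_0$, the point $(1-s)f(z_j)$ is at distance less than $\alpha t_j$ from $t_jw$. So $g((1-s)f(z_j))$ is holomorphic on this disc and bounded by $R_1$.

Put $y=g((1-h)f(z_j))$. Cauchy's estimate and $h\le c\,\varepsilon^{1/k}$ give
$$\|z_{j+1}-y\|\le2R_1(h/s_0)^{k+1}\le2R_1c\,h\varepsilon/s_0^2 .$$
For small $c$ this is at most $\min(R_1,h\epsilon_1/K_1)$. Then $f$ maps the segment from $y$ to $z_{j+1}$ to within $(1-h)\epsilon_1+h\epsilon_1=\epsilon_1$ of $t_{j+1}w$, hence into $\Gamma$. The segment is connected and contains $y$, so it lies in $U$. This completes the induction.

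Finally, $\|f(z_N)\|\le\varepsilon/2+\epsilon_1<\varepsilon$. Q.E.D.

To exclude large steps in Theorem C, we adapt the usual construction of an attracting cycle for Newton's method; compare Smale (1985).

LEMMA 4. *Let $d\ge2k+4$. There is $c=c(k,d)>0$ such that for every $h\in[H_d,1]$ there are $P\in P_{1,d}(1)$ and a disc of radius $c$ in the unit disc, from which all iterates of $E_{k,h,P}$ satisfy $|P|\ge c$.*

*Proof.* Fix $h$ and put
$$g(w)=\frac{1-w}{h}-\frac{(1-h)(1-w)^{k+1}}{(k+1)h^{k+1}} .$$
Let $P_0$ be the local inverse of $g$ with $P_0(0)=1$. Its Euler iteration satisfies
$$E(g(w))=\sum_{l=0}^k g^{(l)}(w)\frac{(-hw)^l}{l!} .$$
At $w=1$ the right side has value 1 and derivative 0. So $E(0)=1$ and $E'(0)=0$. These two facts depend only on the $(k+1)$-jet of $P_0$ at 0.

By Hermite interpolation, choose a monic $P$ of degree $d$ having the $(k+1)$-jet of $P_0(z)$ at 0 and that of $P_0(1-z)$ at 1. Then $\{0,1\}$ is a superattracting cycle of $E_{k,h,P}$, and $P=1$ on it. Two small discs about 0 and 1 are mapped strictly into each other, and this remains true for nearby $h$.

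Replacing $P$ by $\Lambda^{-d}P(\Lambda z)$ with $\Lambda$ large puts it in $P_{1,d}(1)$. Finitely many of these neighborhoods of $h$ cover $[H_d,1]$. Q.E.D.

*Proof of Theorem C.* The upper bound is Theorem B with $h=c\,\varepsilon^{1/k}$.

For the lower bound, note that the iteration acts separately on the factors of a product map. We may therefore pad an example with coordinates $z_l^d$. If $h\ge H_d$, Lemma 4 gives a map on which, for small $\varepsilon$, the iteration never succeeds from a set of fixed positive probability. If $h\le H_d$, Theorem A(a) applies on $B_{3/2}$, which also has fixed positive probability. Take $\mu$ smaller than both probabilities. Q.E.D.

*Proof of Theorem D.* For $d=4$ we have $\gamma=1/13$ and $H_d=1/100$. Let $f$ be the product of $\lfloor n/2\rfloor$ copies of $f_\varepsilon$, together with $z_n^4$ if $n$ is odd.

Call a pair of starting coordinates *slow* if it lies in $B_{R/2}\cup B_R$. For either distribution, the pairs are slow independently, each with probability at least a universal positive constant. So a starting point has no slow pair with probability at most $e^{-cn}$.

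With probability at least $\frac12$, each of the first $\lfloor e^{cn}/2\rfloor$ starting points has a slow pair. On this event there are two possibilities. If one of these cycles succeeds, it uses at least $c\,\varepsilon^{-1/(13k)}$ iterations, by Theorem A(a). If none does, more than $e^{cn}/2$ cycles are run. Q.E.D.

**5.** We end with two consequences and some open questions.

(1) The slow runs are not explained by a small wedge. Apply Proposition 3 with $\mu$ less than half the probability of $B_{3/2}$. For at least half of that set, the inverse of $f_\varepsilon$ is defined on a whole cone about the ray, of aperture independent of $\varepsilon$. So for steps $h\le1/100$, the two variable analogue of Theorem C of [S-SII] fails already in degree 4.

(2) Fix $n\ge2$, $d\ge4$ and a small $\mu$, and consider constant steps $h\le H_d$. By Theorems A and B, a worst-case count of $O(|\log\varepsilon|)$ with probability $1-\mu$ is possible exactly when $k$ is at least a constant multiple of $|\log\varepsilon|$. In one variable, order $\log|\log\varepsilon|$ is enough.

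(3) We have not determined the exponent for a given degree. Is $1/k$ attained for some finite $d$?

(4) Theorem D uses many variables to make success unlikely. In two variables we have only shown that a fixed positive proportion of starting points is slow. Can this proportion tend to 1 as $\varepsilon\to0$?

(5) Theorem A does not cover adaptive rules that take steps larger than $H_d$ or let the residual rise. Nor does it cover methods that correct toward prescribed points of the ray, such as that of Kim, Martens and Sutherland. What are the exponents for these?
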